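# A Short Proof of the Perfect Sequence Theorems for Belief Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Jiroušek, Vejnarová and Daniel defined an operator of composition for basic assignments on finite frames. They proved that every generating sequence can be transformed into a perfect one defining the same model. We give a shorter, self-contained proof, which like theirs needs no positivity or consistency assumption. The three clauses of their definition merge into one product formula, which gives in one line a rule for reversing a composition. The induction step of the theorem is this rule applied twice. Their other two theorems on perfect sequences, including the characterization by marginals, follow as corollaries.

**Keywords.** Belief function, basic assignment, operator of composition, conditional, perfect sequence.

## 1 Introduction

A compositional model describes a distribution of many variables by a sequence of small pieces, attached one after another. Jiroušek developed these models in probability theory [3, 4, 5], and Jiroušek, Vejnarová and Daniel [7] carried them over to belief functions. The latter paper culminates in a transformation theorem [7, Theorem 3]: an explicit recursion turns any generating sequence into a *perfect* one without changing the model. It also characterizes perfect sequences as those whose members are all marginals of the model [7, Theorem 1].

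The proof of the transformation theorem in [7] is the simplest earlier one known to us for this operator. It rests on six lemmas. These cover the basic properties of the operator (Lemma 1), an exchange rule for three assignments proved in five cases (Lemma 3), two marginalization rules (Lemmas 4 and 5), a replacement rule (Lemma 6), and a test for perfectness (Lemma 7).

We show that the exchange rule, the two marginalization rules and the test can all be dropped. Zero denominators are dealt with once, when the operator is rewritten as a product. The identity

$$\mu\triangleright m=(\mu^{\downarrow S}\triangleright m)\triangleright\mu ,$$

where $S$ is the set of common indices, then amounts to regrouping three factors. Applying it twice proves both assertions of the theorem in a single induction. The characterization, whose original proof is already fairly short, is a by-product.

The theorems are those of [7], and the ingredients also have precedents. The probabilistic versions of the two theorems are [3, Corollary 3] and [4, Theorem 2], where the compositions are assumed to be defined. Reading composition as multiplication by a conditional goes back to [3]; see also Kohlas [8] and Malvestuto [9]. Jiroušek and Shenoy [6] observed that the operator of [7] can be described in a valuation-based system whose combination differs from Dempster's rule. Our regrouping is the familiar symmetry of the conditional product of Dawid and Studený [1]; see Fritz [2] for its independence of the choice of conditionals. The displayed identity itself occurs inside the proof of [7, Lemma 6], as a consequence of the exchange rule. Our contribution is to prove it directly, zero denominators included, and to derive the theorems from it. No cited result is used in the proofs.

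Section 2 recalls the operator, Section 3 gives the product formula, and Section 4 the reversal rule. The theorems are proved in Section 5.

## 2 Notation

Let $\mathbf X_i$, $i\in N$, be finitely many nonempty finite sets. For $K\subseteq N$ put $\mathbf X_K=\prod_{i\in K}\mathbf X_i$. The frame $\mathbf X_\emptyset$ has one point, the empty tuple. All subsets of frames considered below are nonempty.

For $S\subseteq K$, the *projections* of a point $x\in\mathbf X_K$ and of a set $A\subseteq\mathbf X_K$ to $\mathbf X_S$ are written $x^{\downarrow S}$ and $A^{\downarrow S}$. For $A\subseteq \mathbf X_K$ and $B\subseteq \mathbf X_L$ put

$$A\otimes B=\{x\in\mathbf X_{K\cup L}: x^{\downarrow K}\in A,\ x^{\downarrow L}\in B\}.$$

We call $(A,B)$ a *matching pair* if $A^{\downarrow K\cap L}=B^{\downarrow K\cap L}$.

A *basic assignment* $m$ on $\mathbf X_L$ gives the nonempty subsets of $\mathbf X_L$ nonnegative values with sum 1. Its *marginal* for $S\subseteq L$ is

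$$m^{\downarrow S}(D)=\sum_{B:\,B^{\downarrow S}=D}m(B),\qquad D\subseteq\mathbf X_S .$$

A marginal of a marginal of $m$ is again a marginal of $m$. The marginal $m^{\downarrow\emptyset}$ has the single value 1, in agreement with the convention of [7].

**Definition 1** ([7]). Let $\mu$ and $m$ be basic assignments on $\mathbf X_K$ and $\mathbf X_L$, and let $S=K\cap L$. Their *composition* $\mu\triangleright m$ takes at $C\subseteq\mathbf X_{K\cup L}$ the value

- **[a]** $\mu(C^{\downarrow K})\,m(C^{\downarrow L})/m^{\downarrow S}(C^{\downarrow S})$, if $m^{\downarrow S}(C^{\downarrow S})>0$ and $C=C^{\downarrow K}\otimes C^{\downarrow L}$;
- **[b]** $\mu(C^{\downarrow K})$, if $m^{\downarrow S}(C^{\downarrow S})=0$ and $C=C^{\downarrow K}\times\mathbf X_{L\setminus K}$;
- **[c]** $0$ otherwise.

## 3 Basic properties of composition

We regard a basic assignment as an ordinary probability distribution whose outcomes are sets, and condition it on the projection of the outcome. Clause [b] tells us which conditional to choose when that projection has probability zero.

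**Definition 2.** Let $m$ be a basic assignment on $\mathbf X_L$ and let $S\subseteq L$. For $B\subseteq\mathbf X_L$ and $D=B^{\downarrow S}$, put

$$
m^{|S}(B)=
\begin{cases}
m(B)/m^{\downarrow S}(D) & \text{if } m^{\downarrow S}(D)>0,\\
1 & \text{if } m^{\downarrow S}(D)=0 \text{ and } B=D\times\mathbf X_{L\setminus S},\\
0 & \text{otherwise.}
\end{cases}
$$

For all $D\subseteq\mathbf X_S$ and all $B\subseteq\mathbf X_L$, respectively, we have

$$\sum_{B:\,B^{\downarrow S}=D}m^{|S}(B)=1, \tag{1}$$

$$m(B)=m^{\downarrow S}(B^{\downarrow S})\,m^{|S}(B). \tag{2}$$

Both are immediate where the marginal is positive. Where it is zero, the sum in (1) has exactly one nonzero term, equal to 1, and both sides of (2) vanish because $m(B)\le m^{\downarrow S}(B^{\downarrow S})$.

**Lemma 1.** *Let $\mu$ and $m$ be basic assignments on $\mathbf X_K$ and $\mathbf X_L$, and let $S=K\cap L$.*

*(i) For every matching pair $(A,B)$,*

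$$(\mu\triangleright m)(A\otimes B)=\mu(A)\,m^{|S}(B), \tag{3}$$

*and $\mu\triangleright m$ vanishes on all sets not of this form.*

*(ii) $\mu\triangleright m$ is a basic assignment, and $(\mu\triangleright m)^{\downarrow K}=\mu$.*

*(iii) If $K\subseteq L$, then $(\mu\triangleright m)(B)=\mu(B^{\downarrow K})\,m^{|K}(B)$ for all $B\subseteq\mathbf X_L$. In particular, $m^{\downarrow K}\triangleright m=m$.*

*Proof.* **ad (i)** In a matching pair, each point of either set agrees on $S$ with some point of the other. Hence $A\otimes B$ has projections $A$ and $B$, and distinct matching pairs give distinct sets. Conversely, the projections $C^{\downarrow K}$ and $C^{\downarrow L}$ of any set $C$ match.

Write $D=A^{\downarrow S}=B^{\downarrow S}$. The sets in clause [a] are thus the sets $A\otimes B$ with $m^{\downarrow S}(D)>0$. Those in clause [b] are the sets $A\times\mathbf X_{L\setminus K}=A\otimes(D\times\mathbf X_{L\setminus S})$ with $m^{\downarrow S}(D)=0$. All other sets fall under [c]. Comparison with the three lines of Definition 2 gives (3).

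**ad (ii)** Fix $A$ and sum (3) over all $B$ matching it. By (1) the result is $\mu(A)$. Summing over $A$ then gives total mass 1.

**ad (iii)** Apply (3) to $B=B^{\downarrow K}\otimes B$. For $\mu=m^{\downarrow K}$ the result is $m(B)$, by (2). ∎

## 4 Reversal of composition

The arguments of a composition can be interchanged once the second has been given the marginal of the first on their common indices.

**Lemma 2.** *Let $\mu$ and $m$ be basic assignments on $\mathbf X_K$ and $\mathbf X_L$. Put $S=K\cap L$ and $\hat m=\mu^{\downarrow S}\triangleright m$. Then*

$$\mu\triangleright m=\hat m\triangleright\mu=\mu\triangleright\hat m .$$

*Proof.* By Lemma 1(i), it suffices to check the first equality at $A\otimes B$ for a matching pair with common projection $D\subseteq\mathbf X_S$. Formula (2) for $\mu$ and Lemma 1(iii) give

$$\mu(A)\,m^{|S}(B)=\mu^{|S}(A)\,\mu^{\downarrow S}(D)\,m^{|S}(B)=\mu^{|S}(A)\,\hat m(B).$$

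By (3), the left side is $(\mu\triangleright m)(A\otimes B)$ and the right side is $(\hat m\triangleright\mu)(A\otimes B)$.

The first equality now holds for every pair of assignments, so we may apply it to the pair $\hat m,\mu$. With Lemma 1(ii) and (iii), this yields

$$\hat m\triangleright\mu=(\hat m^{\downarrow S}\triangleright\mu)\triangleright\hat m=(\mu^{\downarrow S}\triangleright\mu)\triangleright\hat m=\mu\triangleright\hat m. \qquad ∎$$

**Example.** The data of [7, Example 2] show what happens at a zero denominator. Let $\mathbf X_i=\{a_i,b_i\}$ for $i=1,2,3$, and let

$$\mu(\mathbf X_1\times\{a_2\})=0.4,\qquad \mu(\mathbf X_1\times\mathbf X_2)=0.6,$$

$$m(\mathbf X_2\times\{a_3\})=m(\mathbf X_2\times\mathbf X_3)=0.5 .$$

Here $S=\{2\}$ and $m^{\downarrow S}(\{a_2\})=0$, so $m^{|S}(\{a_2\}\times\mathbf X_3)=1$. Thus $\hat m$ has the values $0.4$, $0.3$, $0.3$ at $\{a_2\}\times\mathbf X_3$, $\mathbf X_2\times\{a_3\}$, $\mathbf X_2\times\mathbf X_3$, respectively. Each of the three compositions in Lemma 2 gives the mass $\hat m(B)$ to $\mathbf X_1\times B$. ♦

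## 5 Compositional models

A *generating sequence* is any sequence $m_1,\dots,m_n$ of basic assignments, with $m_j$ defined on $\mathbf X_{K_j}$. Compositions without brackets are evaluated from the left. We write

$$M_j=m_1\triangleright\dots\triangleright m_j,\qquad S_j=K_j\cap(K_1\cup\dots\cup K_{j-1}).$$

By Lemma 1(ii), every $M_j$ is a marginal of $M_n$.

**Definition 3** ([7]). The sequence is *perfect* if $M_j=m_j\triangleright M_{j-1}$ for $j=2,\dots,n$.

The main result is [7, Theorem 3]. We include in it a description of the new sequence, which will give the remaining theorems.

**Theorem 1** (transformation). *Given any generating sequence $m_1,\dots,m_n$, define*

$$\hat m_1=m_1,\qquad \hat m_j=(\hat m_1\triangleright\dots\triangleright\hat m_{j-1})^{\downarrow S_j}\triangleright m_j\quad(j=2,\dots,n).$$

*Then $\hat m_1,\dots,\hat m_n$ is perfect, and*

$$\hat m_1\triangleright\dots\triangleright\hat m_n=m_1\triangleright\dots\triangleright m_n .$$

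*Moreover, $\hat m_j=M_n^{\downarrow K_j}$ for every $j$.*

*Proof.* Put $\hat M_j=\hat m_1\triangleright\dots\triangleright\hat m_j$, so that $\hat M_1=M_1$. If $\hat M_{j-1}=M_{j-1}$, then Lemma 2 with $\mu=\hat M_{j-1}$ and $m=m_j$ reads

$$M_j=\hat m_j\triangleright\hat M_{j-1}=\hat M_j. \tag{4}$$

By induction, (4) holds for $j=2,\dots,n$. Its second equality is the definition of perfectness, and its outer terms give $M_n=\hat M_n$.

Finally, $\hat m_1=M_1$, and for $j\ge2$ formula (4) and Lemma 1(ii) show that $\hat m_j$ is a marginal of $M_j$. So each $\hat m_j$ is a marginal of $M_n$. ∎

The characterization [7, Theorem 1] follows at once.

**Theorem 2** (characterization). *A generating sequence $m_1,\dots,m_n$ is perfect if and only if $m_j=M_n^{\downarrow K_j}$ for every $j$.*

*Proof.* In a perfect sequence, $M_1=m_1$ and $M_j=m_j\triangleright M_{j-1}$ for $j\ge 2$. By Lemma 1(ii), $m_j$ is a marginal of $M_j$, hence of $M_n$. Conversely, if $m_j=M_n^{\downarrow K_j}$ for every $j$, then the sequence coincides with the perfect sequence of Theorem 1. ∎

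We finish with the sufficient condition of [7, Theorem 2]. Two assignments are *projective* if their marginals on the common indices agree.

**Theorem 3** (running intersection). *Let $m_1,\dots,m_n$ be pairwise projective, and suppose that for each $j\ge2$ there is an $\ell<j$ with $S_j\subseteq K_\ell$. Then the sequence is perfect.*

*Proof.* By Theorem 1 it suffices to show that $\hat m_j=m_j$ for all $j$. This holds for $j=1$. Suppose it holds for all indices below $j$, and choose $\ell$ as in the statement. Both $\hat M_{j-1}=M_{j-1}$ and $m_\ell=\hat m_\ell$ are marginals of $M_n$, and $S_j\subseteq K_\ell\cap K_j$. Together with projectivity, this gives

$$\hat M_{j-1}^{\downarrow S_j}=m_\ell^{\downarrow S_j}=m_j^{\downarrow S_j}.$$

Hence $\hat m_j=m_j^{\downarrow S_j}\triangleright m_j=m_j$ by Lemma 1(iii). ∎

## 6 Conclusions

All three theorems of [7] have been derived, under their original hypotheses, from the product formula (3) and the identities (1) and (2). The saving has two sources. First, clause [b] is only a choice of conditional on an event of probability zero, so no argument after Lemma 1 needs to distinguish cases. Second, one reversal of $\mu\triangleright m$ produces the next member of the perfect sequence, and a second reversal moves that member back to the right unchanged. Perfectness and preservation of the model therefore come from the same line, formula (4).
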